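# Learning Dynamical Systems from Similar Systems without Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether auxiliary data can be used to identify a linear system so that the mean squared error never exceeds that of least squares, however different the auxiliary system is. For Gaussian systems with $n$ states and $p$ inputs, we show that whether least squares can be improved at all is decided by $\nu=n(n-1)/2+np$. If $\nu\ge3$, one estimator beats least squares at every system, stable or not, as soon as the trajectory length reaches $7(n+p)$. If $\nu\le2$ and the length exceeds an absolute constant, every estimator that differs from least squares is worse at some system, even though there can be four unknowns. For $n\ge3$ and $n+p\ge5$, we construct an estimator that uses the auxiliary data, needs no bound on the model difference, and beats least squares for every pair of systems in finite samples. For stable systems it asymptotically matches the best weighted least squares estimate, up to a fraction $2/n$ of the least squares error.

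**Index Terms.** System identification, transfer learning, admissibility, Stein's paradox

## I. Introduction

Much of the finite sample theory of system identification concerns least squares. Its error has been bounded for one trajectory [2], [3] and for many [4], and recent bounds match the central limit theorem up to constants [5]. When experiments are expensive, it is natural to add data from a simulator or from another unit of the same design. Xin, Ye, Chiu and Sundaram [1] analyzed weighted least squares for this purpose and showed that the auxiliary data trade noise for bias. Their rule for selecting the weight needs a bound on the model difference, and their criterion for using the auxiliary data compares two upper bounds containing unknown parameters. Other approaches assume shared structure [6] or learn a prior from related systems [7]. None of these results excludes *negative transfer*, in which the auxiliary data make the model worse.

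In static Gaussian regression this danger can be removed. With three or more coefficients, James–Stein shrinkage [8] toward an auxiliary estimate improves on least squares however biased that estimate is [9], [10]; see also [11] for optimal weights. The proofs condition on the regressors. In a dynamical system the regressors are past responses, and least squares is biased, non-Gaussian and sometimes inconsistent [3]. The shrinkage results that we know for dynamic models rest on asymptotic approximations or numerical calculations [12]–[14]. They leave room for a loss, at every sample size, on some system.

We make the following contributions.

- We determine the dimensions in which least squares can be improved at every linear system simultaneously. The exceptions are exactly $(n,p)=(1,0),(1,1),(1,2),(2,0)$. In these four cases, every use of auxiliary data causes negative transfer for some true system.
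- We construct a transfer estimator that is better than least squares for every true system and every auxiliary data source. It asymptotically attains the error of the best weight in [1], up to a fraction $2/n$ of the least squares error.

To our knowledge, these are the first exact finite sample dominance results for the dynamics matrices of a general linear system. The link between admissibility and recurrence that guides the proofs is due to Brown [15] and Eaton [16]. We also borrow the finite energy criterion for transience [17], Stein's use of superharmonic functions [18], Blyth's method as developed in [19], and integration by parts in the style of Malliavin calculus. The new ingredients are exact identities that turn the motion of a trial model into a correction of least squares, and an analysis of the routes by which that model can escape to infinity.

Section II fixes notation, and Section III describes the problem and the estimators. Section IV states the results, and Section V concludes. The proofs are in the appendix.

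## II. Mathematical Notation and Terminology

A prime denotes transposition, $\langle X,Y\rangle=\operatorname{tr}(XY')$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\rho(\cdot)$ for the spectral radius, $\sigma_{\min}(\cdot)$ for the smallest singular value, $e_i$ for the standard basis vectors, and $v(i)$ for the $i$-th component of $v$. A model $[A\ B]$ is *stable* if $\rho(A)<1$. The density of an $n\times d$ matrix with independent $N(0,\Sigma)$ rows is $\varphi(\cdot,\Sigma)$. We fix a smooth cutoff $h:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Positive constants $c,C$ may change from line to line.

## III. Problem Formulation and Algorithm

The true system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$. The case $p=0$ is a vector autoregression. Put $d=n+p$, $\Theta=[A\ B]\in\mathbb R^{n\times d}$ and $z_t=[x_t'\ u_t']'$. The data $\mathcal D$ consist of $N$ rollouts $(u_t,x_{t+1})_{0\le t<T}$. With sums taken over all times and rollouts, let
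$$V=\sum z_tz_t',\qquad S=\sum x_{t+1}z_t',\qquad \Theta_{LS}=SV^{-1}.$$

**Assumption 1.** The vectors $\epsilon_t=[u_t'\ w_t']'$ are standard Gaussian and independent across times and rollouts. The auxiliary data are independent of $\mathcal D$.

The auxiliary data may have any distribution. If they come from a second linear system, with statistics $\hat V$ and $\hat S$, the estimator of [1] with weight $q\ge0$ is
$$\Theta_{WLS}(q)=(S+q\hat S)(V+q\hat V)^{-1}.$$

The risk of an estimator is $\mathcal R(\tilde\Theta)=\mathbb E\|\tilde\Theta-\Theta\|^2$. We write $\mathcal R_{LS}$ for the risk of $\Theta_{LS}$. It is finite when $T\ge7d$ (Appendix F).

**Definition 1.** An estimator is *safe* if its risk is at most $\mathcal R_{LS}$ for every $\Theta\in\mathbb R^{n\times d}$ and every distribution of the auxiliary data.

Our estimators have the following form, for a matrix-valued function $H$ constructed in the appendix.

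1. Draw a *trial model* $\theta=\Theta_{LS}-\mathcal NV^{-1/2}$, where $\mathcal N$ is an independent standard Gaussian matrix.
2. Collect the inputs and trial residuals $(u_t,\,x_{t+1}-\theta z_t)$ in a vector $\omega$.
3. Average over the draw to obtain $G=\mathbb E[H(\theta,\omega)\mid\mathcal D]$, and return $\Theta_{LS}-G$.

The function $H$ may depend on the auxiliary data, which are held fixed in the last step.

## IV. Analysis of the System Identification Error

### A. When Least Squares Can Be Improved

**Theorem 1.** *Let Assumption 1 hold, let $N\ge1$, and put $\nu=n(n-1)/2+np$.*

*(a) If $\nu\ge3$ and $T\ge7d$, there is a bounded function $G$ of $\mathcal D$ such that*
$$\mathcal R(\Theta_{LS}-G)<\mathcal R_{LS}\quad\text{for every }\Theta\in\mathbb R^{n\times d}.$$

*(b) Let $\nu\le2$ and $T\ge1200$, and fix any distribution of the auxiliary data. If $\mathcal R(\tilde\Theta)\le\mathcal R_{LS}$ for every $\Theta\in\mathbb R^{n\times d}$, then $\tilde\Theta=\Theta_{LS}$ almost surely.*

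**Remark 1. Interpretation of Theorem 1.** In the Gaussian limit, least squares can be improved whenever there are at least three unknowns. This prediction fails for $(n,p)=(2,0)$ and $(1,2)$, which have four unknowns, at every length $T\ge1200$. In these cases no rule for choosing $q$, including cross-validation, is safe unless it reproduces least squares.

Informally, a gain at one system must be paid for at others, unless the cost can be carried off to infinity in parameter space. The eigenvalues of $A$ cannot carry it, because large eigenvalues are estimated with very high accuracy. What remains are the $\nu$ entries above the diagonal in the Schur form of $[A\ B]$, and three of them are needed.

Part (b) depends on requiring safety at all systems, including unstable ones. The constant $1200$ has not been optimized.

### B. How Much Can Be Gained Safely

The improvement in Theorem 1(a) may be very small, and it does not use the auxiliary data. The next result obtains a large gain from them. Let $\Theta_0$ be any estimate computed from the auxiliary data, and let $b=\mathbb E\|\Theta_0-\Theta\|^2$. This unknown quantity includes both the model difference and the auxiliary noise.

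**Theorem 2.** *Let Assumption 1 hold with $N=1$, $n\ge3$ and $d\ge5$. There is an estimator $\Theta_{\rm safe}$, depending only on $\mathcal D$ and $\Theta_0$, with the following properties.*

*(a) For every $T\ge7d$, every $\Theta\in\mathbb R^{n\times d}$ and every distribution of $\Theta_0$, we have $\mathcal R(\Theta_{\rm safe})<\mathcal R_{LS}$.*

*(b) As $T\to\infty$,*
$$\mathcal R(\Theta_{\rm safe})\le\frac{\mathcal R_{LS}\,b}{\mathcal R_{LS}+b}+\frac2n\,\mathcal R_{LS}+o(1/T),\tag{1}$$
*uniformly over $\Theta$ in compact sets of stable models and over all distributions of $\Theta_0$ with $b<\infty$.*

**Corollary 1.** *In Theorem 2, fix a stable $\Theta$ and a matrix $\delta_\Theta$. Let $\Theta_0$ be the least squares estimate from one rollout of length $\hat T$ of the system $\Theta+\delta_\Theta/\sqrt T$, driven as in Assumption 1. Suppose that $\hat T/T$ has a finite positive limit. Then*
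$$\mathcal R(\Theta_{\rm safe})\le\inf_{q\ge0}\mathcal R(\Theta_{WLS}(q))+\frac2n\,\mathcal R_{LS}+o(1/T).$$

**Remark 2. Interpretation of Theorem 2.** The first term of (1) is the risk of the best combination of two independent estimates with risks $\mathcal R_{LS}$ and $b$, when the first is unbiased. Forming that combination requires knowing $b$. The second term bounds the price of not knowing $b$ while remaining safe.

For example, let $n=20$ and $\hat T=9T$. If the two systems agree, the risk is asymptotically at most $0.2\,\mathcal R_{LS}$, against $0.1\,\mathcal R_{LS}$ for a user who knows that they agree. If they are unrelated, or if either is unstable, the same estimator still beats least squares.

Part (a) is exact, whereas part (b) is asymptotic and we give no rate for its remainder.

## V. Conclusion

We classified the dimensions in which least squares identification is admissible. For $n\ge3$ and $n+p\ge5$, we showed that excluding negative transfer costs asymptotically at most a fraction $2/n$ of the least squares risk. Our proofs use Gaussian signals of known covariance, and the estimator has not been designed for computational efficiency. Removing these limitations, making (1) nonasymptotic, and quantifying the safe gain in the remaining dimensions are open problems.

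## Appendix

### A. Intermediate Results

Put $E=\Theta_{LS}-\Theta$ and $k=\varphi(E,V^{-1})$. The *gain* of a correction $G$ is
$$\operatorname{gain}(G)=\mathcal R_{LS}-\mathcal R(\Theta_{LS}-G)=\mathbb E\big[2\langle E,G\rangle-\|G\|^2\big].$$
It is concave in $G$.

Any pair $(\theta,\omega)$ determines a data set, obtained by driving the model $\theta$ with the inputs and noises $\omega=(\epsilon_t)$. We regard $V,E,k$ as functions of $(\theta,\omega)$ in this way. Thus
$$E=\theta-\Theta+MV^{-1},\qquad M=\sum w_tz_t'.$$
A dot denotes differentiation along a path of $\theta$ with $\omega$ fixed, and $\gamma$ is the standard Gaussian density of $\omega$. Since $\|MV^{-1/2}\|\le\|\omega\|$,
$$k\le C\det(V)^{n/2}\exp\!\big(-\tfrac14\|(\theta-\Theta)V^{1/2}\|^2+\tfrac12\|\omega\|^2\big).\tag{2}$$

The first lemma expresses the symmetry of Eaton's Markov chain [16].

**Lemma 1.** *The pair $(\theta,\omega)$ of Section III has density $k\gamma$.*

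*Proof.* For fixed $\theta$, the map from $\omega$ to the data has unit Jacobian. The density of the data under the model $\theta$ is therefore $\gamma(\omega)$. Completing the square writes it as $m(\mathcal D)\varphi(\Theta_{LS}-\theta,V^{-1})$, with $m$ independent of $\theta$. Under $\Theta$, the joint density of $(\mathcal D,\theta)$ is then $mk\,\varphi(\Theta_{LS}-\theta,V^{-1})=k\gamma$. ∎

The next lemma converts an escape route of finite energy into a gain.

**Lemma 2.** *For $s\ge0$, let $\psi_s(\theta,\omega)\ge0$ and $H_s(\theta,\omega)$ be independent of $\Theta$, and put $U_s=\mathbb E\psi_s$. Suppose that:*

1. *for every $\Theta$, $U_s$ is locally absolutely continuous, tends to zero, and satisfies $dU_s/ds=-\mathbb E\langle E,H_s\rangle$;*
2. *$\|H_s\|^2\le r(s)\psi_s$, where $0<\bar r:=\int_0^\infty r<\infty$;*
3. *for each $(\theta,\omega)$, the set $\{s:\psi_s>0\}$ has measure at most $C_0$.*

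*Let $a(s)=1+\bar r^{-1}\int_0^sr$ and $H=(2C_0\bar r)^{-1}\int a(s)H_s\,ds$. Then $\operatorname{gain}(G)\ge U_0/(C_0\bar r)$ for every $\Theta$.*

*Proof.* Let $\mathcal I=\int rU_s\,ds<\infty$. Since $a\le2$, the Jensen and Cauchy–Schwarz inequalities give $\mathbb E\|G\|^2\le\mathcal I/(C_0\bar r^2)$. The same estimate and $\mathcal R_{LS}<\infty$ justify Fubini's theorem. Integration by parts in $s$ gives $2\mathbb E\langle E,G\rangle=(U_0+\mathcal I/\bar r)/(C_0\bar r)$. Subtracting proves the lemma. ∎

**Lemma 3.** *Let $x_{t+1}=\mathsf Ax_t+\mathsf B\epsilon_t$ and $x_0=0$, where $(\mathsf A,\mathsf B)$ is controllable and $\mathsf A^3=0$. If $T\ge7d$, there is an $\omega$ at which $V\succ0$ and*
$$\Psi(\omega)=\Big(\sum\epsilon_t\epsilon_t',\ \sum\epsilon_tx_t',\ x_T\Big)$$
*has surjective derivative, the first component being viewed as a symmetric matrix.*

*Proof.* Take $\epsilon_{7(j-1)}=e_j$ for $1\le j\le d$, and $\epsilon_t=0$ otherwise. The state vanishes at each impulse and the subsequent states span $\mathbb R^n$, so $V\succ0$.

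Suppose that $\frac12\sum\epsilon_t'K_0\epsilon_t+\sum\epsilon_t'K_1x_t+l'x_T$ has zero gradient, with $K_0$ symmetric. Its gradient in $\epsilon_t$ is
$$K_0\epsilon_t+\sum_{i=0}^2\big[K_1\mathsf A^i\mathsf B\epsilon_{t-1-i}+(K_1\mathsf A^i\mathsf B)'\epsilon_{t+1+i}\big]+(\mathsf A^{T-1-t}\mathsf B)'l.$$
At the four times $7(j-1),\dots,7(j-1)+3$, this equals $K_0e_j$ and $K_1\mathsf A^i\mathsf Be_j$ for $i=0,1,2$, respectively. Hence $K_0=0$. Controllability gives $K_1=0$ and then $l=0$. ∎

For Theorem 2 we need an identity that is uniform in $T$. For a stable $\theta$ with state matrix $A_\theta$, let $\Gamma=\Gamma(\theta)\succeq I$ be the stationary covariance of $z_t$. Fix $\varrho_0<\varrho<1$, set $\epsilon_t=0$ outside $0\le t<T$, and define
$$\mathcal Q(\omega)=\|\epsilon_0\|^2+\sum_{i\ge0}\varrho^i\Big(\|\epsilon_{T-1-i}\|^2+\frac1T\Big\|\sum_t\epsilon_{t+i}\epsilon_t'-T1_{i=0}I\Big\|^2\Big).$$
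Then $\int\mathcal Q\gamma\,d\omega\le C$ and $\|\nabla\sqrt{\mathcal Q}\|\le C(1+\|\omega\|/\sqrt T)$.

**Lemma 4.** *Let $N=1$. Let $\chi(\omega)\ge0$ be smooth and supported in $\{\mathcal Q\le C_1\}$, with $\chi+\|\nabla\chi\|\le C_1$. Put $U(\theta)=\int\chi^2k\gamma\,d\omega$. Suppose that $\rho(A_\theta)\le\varrho_0$, and that the columns of $F\in\mathbb R^{n\times d}$ lie in an $A_\theta$-invariant subspace $\mathcal V$ on which $A_\theta$ has norm at most $C_1$. For large $T$, the derivative of $U$ in direction $F$ is*
$$\partial_FU=-\int\langle E,J_FV\rangle\,k\gamma\,d\omega,\tag{3}$$
*where $J_F(\theta,\omega)$ is independent of $\Theta$ and*
$$\|(J_F-\chi^2F)\Gamma^{1/2}\|\le C\chi\,T^{-1/2}\|F\Gamma^{1/2}\|.\tag{4}$$
*On the support of $\chi$, we also have $\Gamma^{-1/2}V\Gamma^{-1/2}/T=I+O(T^{-1/2})$. The constants and the threshold on $T$ depend only on $d,\varrho_0,\varrho,C_1$.*

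*Proof.* Call $s_t=\sum_{i\ge0}\alpha_i\epsilon_{t-i}$ a *signal* if $\|\alpha_i\|\le C\varrho^i$. On $\{\mathcal Q\le C_1\}$, any two signals satisfy
$$\frac1T\sum_{t<T}s_t\bar s_t'=\sum_i\alpha_i\bar\alpha_i'+O(T^{-1/2}),\tag{5}$$
with or without the term $t=0$. Indeed, the sum over all integers $t$ is $\sum_{i,j}\alpha_i(\sum_t\epsilon_{t-i}\epsilon_{t-j}')\bar\alpha_j'$. Its inner sum is within $C\sqrt T\varrho^{-|i-j|/2}$ of $T1_{i=j}I$. The terms with $t=0$ or $t\ge T$ contribute $O(1)$. Moreover, the left side of (5) has gradient $O(T^{-1/2})$, because $\|\omega\|\le C\sqrt T$, and its mean under $\gamma$ also satisfies (5).

Normalize $\|F\Gamma^{1/2}\|=1$ and take $\dot\theta=F$. The process $\tilde z_t=\Gamma^{-1/2}z_t$ is a signal. This holds because its state and input matrices are contractions and its spectral radius is at most $\varrho_0$, so the Schur form bounds the powers uniformly. Since $\dot x_{t+1}=A_\theta\dot x_t+F\Gamma^{1/2}\tilde z_t$ evolves in $\mathcal V$, $\dot z_t$ is a signal too. Both are uncorrelated with $w_t$ under $\gamma$. Hence (5) gives the assertion about $V$, and
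$$(\dot E-F)\Gamma^{1/2}=(\dot M-MV^{-1}\dot V)V^{-1}\Gamma^{1/2}=O(T^{-1/2}).\tag{6}$$
With $K=(\sum\dot z_tz_t')V^{-1}$, direct differentiation gives
$$\dot k=-\langle EV,\dot E\rangle k+\big(n\operatorname{tr}K-\langle EK,EV\rangle\big)k.\tag{7}$$

We remove the term quadratic in $E$ by a variation of the data that preserves $V$. The signal $\phi_t=(w_t,u_t,\epsilon_{t-1},\tilde x_{t-1})$ has stationary covariance $I$. With sums over $1\le t<T$, put $\pi_t=[I_n\ 0](\sum\phi_t\phi_t')^{-1}\phi_t$. Then
$$\sum\pi_tz_t'=0,\qquad\sum\pi_tz_{t-1}'=0,\qquad\sum\pi_tx_{t+1}'=I.$$
Let $\Xi_{il}$ be the vector field in $\omega$ that varies $z_t$ by $\pi_t(i)Ke_l$ for $1\le t<T$, leaving $z_0$ and $x_T$ fixed. It leaves the inputs fixed as well, since the input rows of $K$ vanish. It satisfies $\Xi_{il}V=0$ and $\Xi_{il}S=e_i(Ke_l)'$. The last term of (7) therefore equals $\sum_{i,l}\Xi_{il}[(EV)_{il}k]$. Integration by parts proves (3) with
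$$(J_F)_{il}=\chi^2\dot E_{il}+\gamma^{-1}\operatorname{div}(\gamma\chi^2\Xi_{il}).$$

Multiplying the matrix of divergences by $\Gamma^{1/2}$ on the right replaces $K$ by $K\Gamma^{1/2}=(\sum\dot z_t\tilde z_t')(\sum\tilde z_t\tilde z_t')^{-1}$. Each field is then a sum of boundedly many terms $T^{-1}f(\omega)\mathcal M\omega$, with $f=O(1)$ and $\nabla f=O(T^{-1/2})$. Here $\mathcal M\omega$ is the variation
$$\delta u_t=0,\qquad\delta w_t=v\,\phi_{t+1}(j)-A_\theta v\,\phi_t(j),$$
for a unit vector $v\in\mathcal V$, with $\phi_0$ and $\phi_T$ replaced by zero. Thus $\mathcal M$ has bounded operator norm. The contribution of such a term is
$$T^{-1}\big[\chi^2f\,(\operatorname{tr}\mathcal M-\omega'\mathcal M\omega)+\langle\nabla(\chi^2f),\mathcal M\omega\rangle\big].$$
Now $\omega'\mathcal M\omega=\sum_{t=1}^{T-1}(v'w_{t-1}-(A_\theta v)'w_t)\phi_t(j)$ has mean $\operatorname{tr}\mathcal M$. By (5), the contribution is $O(\chi T^{-1/2})$. Together with (6), this proves (4). ∎

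### B. Proof of Theorem 1(a)

We verify Lemma 2. Constants may depend on $d,T,N$.

**Step 1: The escape route.** Fix small numbers $a_1>\dots>a_n$. Write $\theta=OP\operatorname{diag}(O',I_p)$, where $O$ is orthogonal and near $I$, $P_{ij}=0$ for $j<i$, and $P_{ii}$ is near $a_i$. These Schur coordinates are injective, and their Jacobian is
$$d\theta=c\prod_{i<j\le n}|P_{ii}-P_{jj}|\,dO\,dP;\tag{8}$$
see [20]. Rotating the states and noises reduces every computation to $O=I$. We assume this until Step 5.

Let $P_{ij}=\lambda_{ij}(s)y_{ij}$, where all but three of the $\lambda_{ij}$ equal $1$, and put $\bar\lambda=\prod\lambda_{ij}$. The array $y$ stays near the point $y^*$ with diagonal $(a_i)$, with $1$ in the three special positions, and with $0$ elsewhere. Let $j_0$ be a large integer. The condition $\nu\ge3$ leaves two cases.

*Case I: $d\ge4$.* Take $\lambda_{12}=\lambda_{13}=\lambda_{14}=\ell_1=e^{j_0+s}$ and $\ell_2=1$.

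*Case II: $d=3$ and $n\ge2$.* The vector $(\log\lambda_{12},\log\lambda_{13},\log\lambda_{23})$ moves at unit speed through stages $j=j_0,j_0+1,\dots$. Stage $j$ is the lattice path
$$\begin{aligned}(100j,114j,j)&\to(100j,114j,15j)\to(100j,114j+114,15j)\\&\to(100j,114j+114,j+1)\to(100j+100,114j+114,j+1).\end{aligned}$$
Put $\ell_1=\lambda_{13}+\lambda_{12}\lambda_{23}$ and $\ell_2=\lambda_{23}$.

**Step 2: Normalization.** Let $L=\operatorname{diag}(\ell_1,\ell_2,1,\dots,1)$, and let $D$ be the leading $n\times n$ block of $L^{-1}$. Then $\tilde z_t=L^{-1}z_t$ satisfies $\tilde x_{t+1}=\tilde P\tilde z_t+Dw_t$ with $\tilde P=DPL$. Define $\tilde V,\tilde M,\Psi$ from this system.

As $y\to y^*$ and $j_0\to\infty$, the normalized system approaches a compact family, uniformly in $s$. In Case I the limit is
$$\tilde x_{t+1}(1)=a_1\tilde x_t(1)+\tilde z_t(2)+\tilde z_t(3)+\tilde z_t(4).$$
In Case II, with $\mu=\lambda_{13}/\ell_1\in[0,1]$, it is
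$$\tilde x_{t+1}(1)=a_1\tilde x_t(1)+(1-\mu)\tilde x_t(2)+\mu\tilde z_t(3),\qquad\tilde x_{t+1}(2)=a_2\tilde x_t(2)+\tilde z_t(3).$$
All other states obey $\tilde x_{t+1}(i)=a_i\tilde x_t(i)+w_t(i)$. The systems in Case II are all similar to one another. Indeed, if $\xi_t$ is the state for $\mu=0$, then
$$\tilde x_t(1)=\big(1-\mu+\mu(a_1-a_2)\big)\xi_t(1)+\mu\,\xi_t(2).\tag{9}$$

When all $a_i$ and $\mu$ are zero, Lemma 3 applies. By continuity its conclusion holds for small distinct $a_i$, which we now fix. Failure of that conclusion is an algebraic condition on $\omega$, so it holds for a dense set of $\omega$. By controllability we may choose such an $\omega^*$ with $\tilde x_T(1)>0$ in Case I, and with $\xi_T(1),\xi_T(2)>0$ in Case II. If $N>1$, we make this choice on the first rollout and take $\omega^*=0$ on the others.

By (9) and compactness, there is a neighborhood $\mathcal W$ of $(y^*,\omega^*)$ on which, for all large $j_0$ and all $s$,
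$$\tilde V\succeq cI,\qquad\tilde x_T(1)\ge c,\qquad d\Psi\,d\Psi'\succeq cI.\tag{10}$$
Here $\tilde x_T$ and $\Psi$ refer to the first rollout. In Steps 3–5, $O(\cdot)$ bounds on coefficients include their derivatives in $(y,\omega)\in\mathcal W$ up to order five, uniformly in $s$ and $j_0$.

**Step 3: Vector fields.** Put $\zeta=EL=(P-\Theta)L+\tilde M\tilde V^{-1}$ and $\Sigma=\tilde V^{-1}$, so that $k=\det(L)^n\varphi(\zeta,\Sigma)$. We claim that each coordinate derivative in $(\zeta,\Sigma)$ is realized by a vector field in $\omega$ of size $O(\ell_2^2)$ that does not depend on $\Theta$.

It suffices to realize any bounded variation $(\delta\tilde M,\delta\tilde V)$. We vary only the first rollout. By (10), we can prescribe the variations of $\tilde M$, $\tilde V_{ux}$, $\tilde V_{uu}$, $Q=\sum w_tw_t'$ and $\tilde x_T$ independently. Summing the outer products of the state equation and differentiating gives
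$$\delta\tilde V_{xx}+\delta(\tilde x_T\tilde x_T')=\tilde P\,\delta\tilde V\tilde P'+D\,\delta\tilde M\tilde P'+\tilde P\,\delta\tilde M'D+D\,\delta Q\,D.\tag{11}$$
Insert the desired $(\delta\tilde M,\delta\tilde V)$. Since $\tilde x_T(1)\ge c$, a bounded $\delta\tilde x_T$ satisfies the first row and column of (11). The remaining block is satisfied by a $\delta Q$ of size $O(\ell_2^2)$ whose first row and column vanish. The resulting $\delta\tilde V_{xx}$ is the desired one, because (11) is a Lyapunov equation for $\delta\tilde V_{xx}$ with a stable state matrix. This proves the claim.

**Step 4: Integration by parts.** Write $\partial_{ij}=\partial/\partial\zeta_{ij}$. For a symmetric $X$, let $\partial_X$ be the derivative in $\Sigma$ in direction $X$. The Gaussian density solves the heat equation
$$\mathcal H_X\varphi=0,\qquad\mathcal H_X=\partial_X-\tfrac12\sum_{i,j,l}X_{jl}\partial_{ij}\partial_{il}.$$
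If the last row of $X$ is $e_l'$, the product rule gives
$$\partial_{il}\varphi=-\mathcal H_X(\zeta_{id}\varphi),\qquad\text{and}\qquad\zeta_{id}=E_{id}.$$
Thus every first or second $\zeta$-derivative $\partial\varphi$ is a constant coefficient operator of order at most three applied to some $\zeta_{id}\varphi$.

Let $f=O(1)$. Let $\psi\ge0$ be compactly supported in $\mathcal W$, with derivatives up to order three bounded by $C\sqrt\psi$. Step 3 and at most three integrations by parts yield
$$\int\psi f\,\partial\varphi\,d\omega=\int\langle E,H\rangle\varphi\,d\omega,\qquad\|H\|^2\le C\ell_2^{12}\psi,\tag{12}$$
where $H$ does not depend on $\Theta$.

**Step 5: The energy.** We keep $y$ fixed along the route, except while $\lambda_{13}$ moves in Case II. During those moves we also vary $y_{11}$ and $y_{12}$, so that
$$\dot P=\lambda_{13}y_{13}\,e_1\big[-V_{3\mathcal J}V_{\mathcal J\mathcal J}^{-1}\ \ \ 1\big],\qquad\mathcal J=\{1,2\}.\tag{13}$$
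This requires $\dot y=O(\lambda_{13}/(\lambda_{12}\lambda_{23}))=O(e^{-j})$ in stage $j$. For large $j_0$, Grönwall's inequality shows that the resulting flow on $(y,\omega)$ stays $C^4$-close to the identity.

Let $\psi_0$ be the sixth power of a nonzero smooth bump function supported in $\mathcal W$, and let $\psi_s$ be the density transported by the flow. Every $\psi_s$ satisfies the conditions of (12) with one constant, and
$$\frac d{ds}\iint\psi_sk\,dy\,d\omega=\iint\psi_s\dot k\,dy\,d\omega.$$

The matrices $\tilde P$ and $D$, their $s$-derivatives, and $L^{-1}\dot L$ are all $O(1)$. Hence so are $L^{-1}\dot z_t$, $(\dot E-\dot P)L$ and $LV^{-1}\dot VV^{-1}L$. By the heat equation,
$$\det(L)^{-n}\dot k=\langle\dot PL,\nabla_\zeta\varphi\rangle+\text{terms }f\,\partial\varphi\text{ as in (12)}.$$
We apply (12) to all terms, with one exception. During the moves (13), we keep the first term in the form $-\langle E,\dot PV\rangle\varphi$. The first two columns of $\dot PV$ then vanish, so $\|\dot PV\|\le C\lambda_{13}$.

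We obtain $\int\psi_s\dot k\,d\omega=-\int\langle E,H_s\rangle k\,d\omega$, with $\|H_s\|^2\le\bar\lambda\,r(s)\psi_s$. Up to a constant, $r$ is as follows.

| Move | $r(s)$ | Bound |
|---|---|---|
| Case I | $\ell_1^2/\bar\lambda$ | $e^{-s}$ |
| $\lambda_{23}$ | $\lambda_{23}^{14}/\bar\lambda$ | $e^{-19j}$ |
| $\lambda_{13}$ | $(\lambda_{13}^2+\lambda_{23}^{12})/\bar\lambda$ | $Ce^{-j}$ |
| $\lambda_{12}$ | $\lambda_{12}^2\lambda_{23}^{14}/\bar\lambda$ | $e^{-j}$ |

Stage $j$ lasts $O(j)$, so $r$ is integrable.

Finally, integrate over $O$ near $I$, and express $\psi_s$ and $H_s$ as densities with respect to $\gamma\,d\omega\,d\theta$. By (8), this divides both by the same factor, which is comparable to $\bar\lambda$. This gives condition 2 of Lemma 2.

Condition 1 follows from Lemma 1 and (2). Indeed, $\omega$ is bounded, $V\succeq cI$, $V$ grows polynomially in $\|\theta\|$, and $\|\theta\|\to\infty$. Condition 3 holds because $\theta$ determines each $\log\lambda_{ij}$ up to $O(1)$, and the route spends bounded time in any unit ball. Since $U_0>0$, the gain is positive at every $\Theta$. The function $H$ is bounded because $r$ and $\psi_s$ are. ∎

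### C. Proof of Theorem 1(b)

Let $G=\Theta_{LS}-\tilde\Theta$. By hypothesis $\mathbb E\|G\|^2\le2\mathbb E\langle E,G\rangle$. In particular $\mathbb E\|G\|^2\le4\mathcal R_{LS}$, which is locally bounded.

The gradient of the log-likelihood in $\Theta$ is $EV$. For smooth compactly supported $g(\Theta)$, integration by parts gives
$$\int g^2\,\mathbb E\langle E,G\rangle\,d\Theta=-2\int g\,\mathbb E\langle\nabla g\,V^{-1},G\rangle\,d\Theta.$$
The Cauchy–Schwarz inequality then yields
$$\int g^2\,\mathbb E\|G\|^2d\Theta\le16\,\mathcal E(g),\qquad\mathcal E(g)=\int\mathbb E\|\nabla g\,V^{-1}\|^2d\Theta.$$
All laws of the data are mutually absolutely continuous. It therefore suffices to find functions $g_R$, equal to $1$ on the unit ball, with $\mathcal E(g_R)\to0$ as $R\to\infty$.

We use $\|\nabla g\,V^{-1}\|\le\|\nabla g\,V^{-1/2}\|\|V^{-1/2}\|$. Both factors decrease when rollouts are added, so we may take $N=1$. Constants may depend on $T$.

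**The cases $n=1$, $p\le2$.** Put $\beta=(1+\|B\|^2)^{1/2}$, $\Lambda=R^{30}$ and
$$g_R=h(A/R)\,h(\Lambda^{-1}\log\beta).$$
Let $L=\operatorname{diag}(\beta,I_p)$, and let $\sigma^2$ be the smallest eigenvalue of $L^{-1}VL^{-1}$. Apply Lemma 5 below to the vectors $L^{-1}z_t$ with even $t\ge2$, taking $K=CR^T$. It gives $\|1/\sigma\|_{L^{16}}\le CR^7$ for $|A|\le2R$, uniformly in $B$.

If $v'Vv\le1$, then $\|Lv\|\le1/\sigma$ and $|v(1)x_{T-1}|\le1+\|u_{T-1}\|/\sigma$. Hence $\|V^{-1/2}\|\le C/\sigma$ and
$$\|V^{-1/2}e_1\|\le\frac1\beta\Big(1+\frac{1+\|u_{T-1}\|}\sigma\Big)\min\Big\{1,\frac\beta{|x_{T-1}|}\Big\}.$$
Where $\partial_Ag_R\ne0$ we have $|A|\ge R$, so $x_{T-1}$ has standard deviation at least $\beta R^{T-2}$. The minimum above then has fourth moment at most $CR^{2-T}$.

Also, $\|\nabla_Bg_R\|\le C/(\Lambda\beta)$. Because $p\le2$, we have $\int_{\log\beta\le2\Lambda}\beta^{-2}dB\le C\Lambda$. Hölder's inequality now gives
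$$\mathcal E(g_R)\le C\big(\Lambda R^{28-T/2}+R^{29}/\Lambda\big)\to0.$$
For $p=0$ the integral over $B$ is omitted.

**The case $n=2$, $p=0$.** Put $\Lambda=R^{16}$ and
$$g_R=h(\|A\|/\Lambda)\prod_{j\in\{560,1120\}}h(R^{-j}\operatorname{tr}A^j).$$
On the support, the two trace bounds imply $\rho(A)\le3R$. The Schur form then gives $\|A^i\|\le C_i\Lambda R^{i-1}$. Let $\sigma^2$ be the smallest eigenvalue of $V$. Lemma 5 with $K=C\Lambda R^T$ gives $\|1/\sigma\|_{L^{16}}\le CR^3$.

Write
$$A=\begin{bmatrix}a_0+a_1&a_2+a_3\\a_2-a_3&a_0-a_1\end{bmatrix},\qquad\mathsf d=a_1^2+a_2^2-a_3^2.$$
The eigenvalues are $a_0\pm\sqrt{\mathsf d}$. Integrating first over $(a_1,a_2)$ shows that the part of the support with $|\mathsf d|\le\varepsilon$ has volume at most $CR\Lambda\varepsilon$. Taking $\varepsilon=9R^2$, the whole support has volume at most $CR^{19}$. The gradient of the first factor of $g_R$ thus contributes at most $C\Lambda^{-2}R^{12}R^{19}=C/R$ to $\mathcal E$.

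The other two factors contribute at most a constant times $\int\mathbb EX_j^2\,dA$, taken over the support, where
$$X_j=R^{-j}\|V^{-1/2}A^{j-1}\|/\sigma.$$
The crude bound $X_j\le C\Lambda/\sigma^2$ gives $\int\mathbb EX_j^4\,dA\le CR^{107}$.

For a sharper bound, we may assume that $A$ is invertible. Since $j-1\le T-3$, we can write $x_{T-2}=A^{j-1}\xi$ with $\xi=W\mathsf g$, where $\mathsf g$ is standard Gaussian and $W\succeq I$ is deterministic. If $v'Vv\le1$, then
$$\|v'A^{j-1}[\xi\ \ A\xi]\|=\|v'[x_{T-2}\ \ x_{T-1}-w_{T-2}]\|\le2+\|w_{T-2}\|/\sigma.\tag{14}$$
Direct expansion gives $\det[\xi\ A\xi]=\xi'Q\xi$, where $Q$ is symmetric, $\det Q=-\mathsf d$ and $\|Q\|\le C\Lambda$. Therefore $\|WQW\|\ge c\|W\||\mathsf d|/\Lambda$.

Set $\varepsilon=R^{-256}$. Call $(A,\mathsf g)$ exceptional if $|\mathsf d|\le\varepsilon$ or $|\xi'Q\xi|\le\varepsilon\|WQW\|$. Diagonalizing $WQW$ and conditioning on one coordinate shows that the second event has probability at most $C\sqrt\varepsilon$. The exceptional set thus has measure at most $CR^{19-128}$. By Cauchy–Schwarz, it contributes at most $C(R^{107}R^{-109})^{1/2}=C/R$.

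Off this set,
$$\|[\xi\ A\xi]^{-1}\|=\frac{\|[\xi\ A\xi]\|}{|\xi'Q\xi|}\le C\Lambda^2\varepsilon^{-2}\|\mathsf g\|.$$
By (14), $X_j\le CR^{544-j}\|\mathsf g\|(1+\|w_{T-2}\|/\sigma)/\sigma$. This contributes at most $CR^{1088-2j+12+19}\le C/R$. Hence $\mathcal E(g_R)\le C/R$. ∎

### D. Proof of Theorem 2

Let $\tau=(n-2)\operatorname{tr}\Gamma(\Theta)^{-1}$. We prove the following claim.

*Fix a compact set $\mathcal K$ of stable models and $\varepsilon>0$. For all large $T$ and every deterministic $\Theta_0\in\mathcal K$, there is a correction $G$ whose gain is nonnegative at every $\Theta\in\mathbb R^{n\times d}$, and which satisfies*
$$T\operatorname{gain}(G)\ge\frac{\tau^2}{\tau+T\|\Theta_0-\Theta\|^2}-\varepsilon\qquad\text{for }\Theta\in\mathcal K.\tag{15}$$

To deduce the theorem, set $G=0$ when $\Theta_0\notin\mathcal K$ or $T$ is too small. Let $\mathcal K$ exhaust the open set of stable models and let $\varepsilon\to0$, both sufficiently slowly as $T\to\infty$. Then (15) holds with $o(1)$ in place of $\varepsilon$, uniformly over all $\Theta_0$ and locally uniformly over stable $\Theta$. Mixing in the correction of Theorem 1(a) with weight $1/T$ makes the gain strictly positive, by concavity. Averaging over $\Theta_0$ proves (a).

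Next, $T\mathcal R_{LS}\to n\operatorname{tr}\Gamma^{-1}$ by Appendix F. With $\mathcal R_*=(1-2/n)\mathcal R_{LS}$, Jensen's inequality gives
$$\mathcal R(\Theta_{\rm safe})\le\mathcal R_{LS}-\frac{\mathcal R_*^2}{\mathcal R_*+b}+o(1/T)=\frac2n\mathcal R_{LS}+\frac{\mathcal R_*b}{\mathcal R_*+b}+o(1/T).$$
This implies (1).

The proof of the claim uses large parameters $R,\Lambda$ and small parameters $\varepsilon_1,\delta,\eta$. They are chosen in the order $R,\varepsilon_1,\Lambda,\delta,\eta$, independently of $T$ and uniformly over $\Theta_0\in\mathcal K$. Choose $\varrho_0\in(1/2,1)$ larger than all spectral radii on $\mathcal K$. Put $\Gamma_0=\Gamma(\Theta_0)$, and let $\mathcal B$ be the ball of radius $\delta$ about $\Theta_0$.

**Step 1: The cutoff.** Let $\kappa\ge0$ be smooth and supported in the ball of radius $\varepsilon_1$ in $\mathbb R^{n\times d}$, with $\mathbb E\kappa(\mathcal N)^2=1$. Let $M_0$ be the value of $M$ at $(\Theta_0,\omega)$, and set
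$$\chi(\omega)=h(\mathcal Q(\omega)/\Lambda)\,\kappa\big(M_0(T\Gamma_0)^{-1/2}\big).$$
This function satisfies the hypotheses of Lemma 4.

For $\theta\in\mathcal B$, the regressors generated by $\theta$ and by $\Theta_0$ differ by $\|\theta-\Theta_0\|$ times a signal uncorrelated with $w_t$. Since $\mathcal N=MV^{-1/2}$, (5) shows that on $\{\mathcal Q\le2\Lambda\}$,
$$\|M_0(T\Gamma_0)^{-1/2}-\mathcal N\|+\|V/T-\Gamma_0\|\le C(\|\theta-\Theta_0\|+T^{-1/2}).\tag{16}$$
The constant does not depend on small $\delta$. Consequently, for every data set,
$$\mathbb E[\chi^21_{\mathcal B}(\theta)\mid\mathcal D]\le1+C(\delta+T^{-1/2}).\tag{17}$$

**Step 2: A reserve of gain.** Fix an upper triangular $\Theta^*$ with distinct diagonal entries in $(0,1/2)$ and $\Theta^*_{13}=1$. Translate $\mathcal B$ so that its center travels along the segments from $\Theta_0$ to $0$ and from $0$ to $\Theta^*$, in unit time each. Then, in the coordinates (8) and with the clock restarted, multiply all $P_{ij}$ with $i\le2<j$ by $e^s$. For small $\delta$, the spectral radius stays below $\varrho_0$ throughout.

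Let $f_s(\theta)$ be the transported density of Lebesgue measure on $\mathcal B$, and let $F_s(\theta)$ be the velocity. On the last leg, (8) gives $f_s\le e^{-2(d-2)s}$. The first two Schur coordinates span an invariant plane that contains the columns of $F_s$, and $A_\theta$ is bounded on that plane. The remaining regressors have bounded covariance. Hence $\|F_s\Gamma^{1/2}\|\le Ce^s$ and $\|\Gamma\|\le Ce^{2s}$.

Apply Lemma 2 with $\psi_s=f_s\chi^2$ and $H_s=f_sJ_{F_s}V$. Condition 1 follows from (3), Lemma 1 and (2). Condition 3 holds because $P_{13}$ determines $s$ up to $O(1)$. By (4), condition 2 holds with
$$r(s)=CT^2e^{(4-2(d-2))s},$$
which is integrable because $d\ge5$. We obtain a correction $G_\infty$ with
$$\|G_\infty\|\le C/T,\qquad\operatorname{gain}(G_\infty)\ge cT^{-2}\int_{\mathcal B}U\quad\text{for every }\Theta.\tag{18}$$

**Step 3: Shrinkage toward $\Theta_0$.** Choose, measurably in $\Theta_0$, an orthonormal basis with $\Gamma_0v_j=\sigma_j^{-2}v_j$. Define
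$$g(y)=1+R\prod_{j=1}^d\big(R^{-1}+\|yv_j\|^2\big)^{1-n/2}.$$
Each factor is superharmonic in its own variable $yv_j\in\mathbb R^n$, since $n\ge3$. So $g$ is superharmonic. It is also bounded, with bounded first and second derivatives. Put
$$g_T(\theta)=\min\Big\{g\big(\sqrt T(\theta-\Theta_0)\Gamma_0\big),\ 1+\eta\,h\big(3\|\theta-\Theta_0\|/\delta\big)\,\|(\theta-\Theta_0)\Gamma_0\|^{2-nd}\Big\}.$$
This function is Lipschitz and equals $1$ outside $\mathcal B$. It equals its first branch on a neighborhood of $\Theta_0$ that does not depend on $T$.

Let $\nabla_0$ and $\Delta_0$ be the gradient and Laplacian in the variable $\theta\Gamma_0$. Each branch has Laplacian at most $C\eta1_{\mathcal B}$, and hence so does their minimum, in the sense of distributions.

Set $p_T=\nabla_0\log g_T$ and $F=-T^{-2}p_T\Gamma_0^{-1}$. Let $G_0$ be the correction given by $H=J_FV$, with $\mathcal V=\mathbb R^n$. By (3),
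$$\begin{aligned}T^2\,\mathbb E\langle E,G_0\rangle=\int\langle\nabla_0U,p_T\rangle&=\int U\|p_T\|^2+\int\langle\nabla_0(U/g_T),\nabla_0g_T\rangle\\&\ge\int U\|p_T\|^2-C\eta\int_{\mathcal B}U.\end{aligned}$$
By (4) and (16),
$$T\|H\|\le\chi\|p_T\|\big((1+C\delta)\chi+CT^{-1/2}\big)1_{\mathcal B}.$$
For small $\delta$ and large $T$, the conditional Cauchy–Schwarz inequality and (17) give $T^2\,\mathbb E\|G_0\|^2\le2\int U\|p_T\|^2$. Therefore
$$\operatorname{gain}(G_0)\ge-C\eta T^{-2}\int_{\mathcal B}U\quad\text{for every }\Theta.\tag{19}$$

The bounds (18) and (19) contain the same function of $\Theta$, and their constants do not depend on $\Theta$, $T$ or $\eta$. For small $\eta$, concavity shows that
$$G=(1-\varepsilon_1)G_0+\varepsilon_1G_\infty$$
has nonnegative gain everywhere.

**Step 4: The limiting gain.** The right side of (15) is negative unless $\sqrt T\|\Theta-\Theta_0\|$ is bounded by a constant depending on $\mathcal K$ and $\varepsilon$. By compactness, it suffices to consider sequences along which $\Theta_0$ and the $v_j$ converge and $\sqrt T(\Theta-\Theta_0)\to Y_0$. Then $Y_T=\sqrt T(\Theta_{LS}-\Theta_0)$ converges in law to a matrix $Y$ with independent $Yv_j\sim N(Y_0v_j,\sigma_j^2I_n)$.

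The trial residuals differ from the true noises by $(\Theta-\theta)z_t$. The total norm of this difference converges in law to $\sqrt2\|\mathcal N\|$. The bounds stated after the definition of $\mathcal Q$ therefore give $\limsup\mathbb P(\mathcal Q>\Lambda)\le C/\Lambda$.

On $\{\mathcal Q\le\Lambda\}$, (16) gives $\chi^2=\kappa(\mathcal N)^2+o_P(1)$. Moreover, $T^{-1/2}p_T$ is bounded, $\nabla\log g$ is Lipschitz, and $\sqrt T(\theta-\Theta_0)=Y_T-\mathcal N(V/T)^{-1/2}$. Using (4) and (18) and averaging over $\mathcal N$, we get
$$\limsup\big\|\sqrt TG+\nabla\log g(Y_T\Gamma_0)\big\|_{L^2}\le C_R\,\varepsilon_1+C_{R,\varepsilon_1}\Lambda^{-1/2}.$$

As $R\to\infty$, $-\nabla\log g(Y\Gamma_0)$ converges to the columnwise James–Stein correction
$$(n-2)\sum_j\sigma_j^2\,\frac{Yv_jv_j'}{\|Yv_j\|^2}.$$
By dominated convergence, this holds in $L^2$, uniformly over the bounded parameters in question. By [8], the gain of this correction for estimating $Y_0$ is
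$$\sum_j\mathbb E\frac{(n-2)^2\sigma_j^4}{\|Yv_j\|^2}\ge\sum_j\frac{(n-2)^2\sigma_j^4}{(n-2)\sigma_j^2+\|Y_0v_j\|^2}\ge\frac{\tau^2}{\tau+\|Y_0\|^2}.$$
The first inequality is Jensen's inequality for the Poisson mixture form of the noncentral chi-square law. The second is Cauchy–Schwarz.

Since $\sqrt TE$ is bounded in $L^4$, we can choose $R$, then $\varepsilon_1$, then $\Lambda$ so that $\liminf T\operatorname{gain}(G)$ is at least this bound minus $\varepsilon/2$. This proves (15). ∎

### E. Proof of Corollary 1

Take any sequence of weights, and pass to a subsequence along which $q\hat T/(T+q\hat T)\to s\in[0,1]$. Both $V/T$ and $\hat V/\hat T$ converge in probability to $\Gamma(\Theta)$. Hence $\sqrt T(\Theta_{WLS}-\Theta)$ converges in law to $(1-s)Y_1+sY_2$. Here $Y_1$ is centered and independent of $Y_2$, and their second moments are $r_1=\lim T\mathcal R_{LS}$ and $r_2=\lim Tb$. Fatou's lemma gives
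$$\liminf T\mathcal R(\Theta_{WLS})\ge(1-s)^2r_1+s^2r_2\ge\frac{r_1r_2}{r_1+r_2}.$$
Comparison with (1) completes the proof. ∎

### F. Auxiliary Results

The following bound comes from a standard covering argument; see [4] for related estimates.

**Lemma 5.** *Let $Z$ be a centered Gaussian $d\times m$ matrix. Suppose that each column has conditional covariance at least $I$ given the preceding columns, and that $\mathbb E\|Z\|^2\le mK^2$ with $K\ge1$. For $1\le a\le m-2d-1$,*
$$\big\|\sqrt m/\sigma_{\min}(Z)\big\|_{L^a}\le C_{a,d}\,K^{d/(m-2d)}.$$

*Proof.* For a unit vector $v$, the density of $Z'v$ is at most $(2\pi)^{-m/2}$. Hence $\mathbb P(\|Z'v\|\le2\varepsilon\sqrt m)\le(4\varepsilon)^m$. Gaussian moment bounds give $\mathbb P(\|Z\|>\sqrt mK/\varepsilon)\le C_a\varepsilon^{a+1}$. For $\varepsilon\le1$, an $(\varepsilon^2/K)$-net of the sphere now yields
$$\mathbb P(\sigma_{\min}(Z)\le\varepsilon\sqrt m)\le C_a\varepsilon^{a+1}+(3K)^d4^m\varepsilon^{m-2d}.$$
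Integrating this tail bound proves the lemma. ∎

Lemma 5 applies to $Z=[z_1\ \cdots\ z_{T-1}]$. The error $\|E\|$ is at most the norm of the noise sequence divided by $\sigma_{\min}(Z)$. Taking $a=3$ shows that $\mathcal R_{LS}$ is locally bounded in $\Theta$ for $T\ge7d$.

Now let $N=1$ and let $\Theta$ range over a compact set of stable models. Then $K$ is bounded, and so is every moment of $T^{-1/2}\sum w_tz_t'$. Thus $\sqrt TE$ is bounded in $L^4$ for large $T$. Along any convergent sequence of such models, $V/T\to\Gamma$ in probability, and the martingale central limit theorem gives $\sqrt TE\Rightarrow\mathcal N\Gamma^{-1/2}$. It follows that $T\mathcal R_{LS}\to n\operatorname{tr}\Gamma^{-1}$ locally uniformly.
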